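# Min-Max Regret Perfect Matchings with an Uncertainty Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the min-max regret perfect matching problem in which at most Γ edge costs deviate. Raschke, Engelhardt and Büsing state that it is solvable in polynomial time on series-parallel graphs. We show that this fails unless **P** = **NP**: with Γ as part of the input, the problem is strongly **NP**-hard on these graphs. We then prove the statement for every constant Γ and extend it to all graphs of bounded treewidth. For every constant Γ ≥ 2, the problem is strongly **NP**-hard on all other minor-closed classes. For bounded treewidth, we also give an approximation scheme that is fixed-parameter tractable in Γ, and a quasi-polynomial algorithm that achieves ratio 1 + ε for all but an ε-fraction of the budgets.

## KEYWORDS

robust optimisation, min-max regret, uncertainty budget, perfect matchings, treewidth, approximation schemes

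## 1 INTRODUCTION

In the *minimum weight perfect matching problem (MWPM)*, we seek a cheapest set of edges that covers each vertex once. If a perfect matching (PM) must be chosen before the costs are known, it can be judged by its *regret*, the amount by which it exceeds the optimum in hindsight. We ask which graph structure makes the worst-case regret easy to minimise.

**Uncertainty Set and Decision Criterion.** Under *budgeted uncertainty* [4], each edge has a lower cost and a deviation, and at most Γ edges deviate. As in [16], we write $MWPM_B^{MiMaR}$ for the min-max regret problem. Interval uncertainty is the case in which all edges may deviate.

**Related Work.** With intervals, the problem is strongly **NP**-hard on bipartite graphs [2]. It has a 2-approximation [11], and ratios below 4/3 are hard under the Unique Games Conjecture [13]. The interval version of the shortest path problem is weakly **NP**-hard on series-parallel multidigraphs [12]. These hardness results do not cover a constant budget.

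**Special Graph Classes.** Escoffier et al. [9] solve the interval case in pseudopolynomial time on bipartite graphs of bounded treewidth and degree. The closest work is by Raschke, Engelhardt and Büsing. Their main theorem [16, Thm. 6] states that $MWPM_B^{MiMaR}$ is polynomial on series-parallel graphs (SPGs). We adopt their notion of partial regret. Their recursion, however, can return a wrong value even for Γ = 1 (Example 1). The theorem therefore has to be corrected before it can be extended.

**Summary of Contributions.**

1. With Γ as part of the input, the problem is **NP**-hard on bipartite SPGs of maximum degree three, even if all costs and deviations are 0 or 1. It has no efficient approximation scheme there unless **FPT** = **W**[1] (Theorem 1). In particular, the result of [9] does not extend to budgets unless **P** = **NP**. With general costs, the problem is **W**[1]-hard in Γ on SPGs (Theorem 2).
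2. For constant Γ, the problem is polynomial on graphs of bounded treewidth, with arbitrary costs and degrees (Theorem 3).
3. For constant Γ ≥ 2, it is strongly **NP**-hard on planar graphs (Theorem 4). This classifies all minor-closed classes (Corollary 1).
4. For bounded treewidth, there is a (1 + ε)-approximation that is fixed-parameter tractable in Γ and 1/ε (Theorem 5). By item 1, neither parameter can be dropped unless **FPT** = **W**[1]. For unrestricted Γ, the same ratio is attainable in quasi-polynomial time outside a set of budgets of density at most ε (Theorem 6).

## 2 COMPLEXITY ANALYSIS

### 2.1 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $[n]_0=[n]\cup\{0\}$. An instance consists of a graph $G=(V,E)$ with $m\ge2$ edges that has a PM, lower costs and deviations $\underline c,\hat c\in\mathbb Z_{\ge0}^E$, and a budget $\Gamma\in[m]$. Its encoding length is $L$. Parallel edges are allowed, but all hardness theorems hold for simple graphs.

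For $A\subseteq E$ and real $\gamma\ge0$, let
$$\operatorname{top}_\gamma(A)=\max\{\hat c(D)\mid D\subseteq A,\ |D|\le\gamma\}.$$
When $M$ is compared with an adversarial PM $M'$, only deviations on $M\setminus M'$ increase the regret. Hence the worst-case regret of $M$ for budget $\gamma$ is
$$R_\gamma(M)=\max_{M'}\big(\underline c(M)-\underline c(M')+\operatorname{top}_\gamma(M\setminus M')\big).\tag{1}$$
The function $\mathrm{OPT}(\gamma)=\min_M R_\gamma(M)$ is non-decreasing. The task is to find a PM attaining $\mathrm{OPT}(\Gamma)$.

**Definition 1.** A *decomposition tree* of $G$ is a rooted tree whose inner nodes have two children and whose leaves are the edges of $G$. For a node $i$, let $E_i$ be the edges below $i$, let $V_i$ be their ends, and let $B_i\subseteq V_i$ be the vertices that also meet $E\setminus E_i$. The *width* is $b=\max_i|B_i|$, and $H$ denotes the height.

For a graph of treewidth $w$, we can find such a tree with $b=O(w)$ and $H=O(\log m)$ in time $2^{O(w)}m^{O(1)}$. First compute a tree decomposition of width at most $2w+1$ [14]. Make it binary and of logarithmic height, which raises a width $w'$ to at most $3w'+2$ [5]. Then assign each edge to a bag containing its ends, and join the edges of each bag by a balanced binary tree. After removing empty subtrees and making the tree binary, every $B_i$ lies in a bag.

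For $S\subseteq B_i$, let $\mathcal M_i(S)$ be the set of matchings in $E_i$ that cover exactly $(V_i\setminus B_i)\cup S$. We call $S$ a *state* if this set is non-empty. The root has the single state $\emptyset$, whose matchings are the PMs.

Let $i$ have children $j,k$. We write $(S_j,S_k)\to S$ if $S_j$ and $S_k$ are disjoint states of the children with union $S\cup((B_j\cup B_k)\setminus B_i)$. Since $V_j\cap V_k\subseteq B_j\cap B_k$, the members of $\mathcal M_i(S)$ are exactly the unions $N_j\cup N_k$ with $N_j\in\mathcal M_j(S_j)$, $N_k\in\mathcal M_k(S_k)$ and $(S_j,S_k)\to S$.

**Definition 2.** For $N\in\mathcal M_i(S)$, a state $S'$ of $i$ and real $\gamma\ge0$, let
$$h_N(S',\gamma)=\max_{N'\in\mathcal M_i(S')}\big(\operatorname{top}_\gamma(N\setminus N')-\underline c(N')\big),\qquad F_N(S',\gamma)=\underline c(N)+h_N(S',\gamma).$$
The *profile* of $N$ is the vector of all $h_N(S',\gamma)$ with $\gamma\in[\Gamma]_0$.

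The function $F_N$ is the worst-case partial regret of [16, Def. 10]. At the root, $F_M(\emptyset,\gamma)=R_\gamma(M)$. Splitting $N'$ and the deviating edges between the children gives, for $N=N_j\cup N_k$ and integer $\gamma$,
$$h_N(S',\gamma)=\max_{\substack{(S'_j,S'_k)\to S'\\ \gamma_j+\gamma_k=\gamma}}\big(h_{N_j}(S'_j,\gamma_j)+h_{N_k}(S'_k,\gamma_k)\big),\tag{2}$$
where $\gamma_j,\gamma_k$ are non-negative integers. The same holds for $F$, and the inequality "≥" also holds for real budgets. In particular, the regret of a given PM can be computed in polynomial time for bounded treewidth.

### 2.2 Series-Parallel Graphs

An SPG is built from single edges by series and parallel compositions at two terminals. The algorithm of [16] stores $\min_N F_N(S',\gamma)$ separately for each pair $(S',\gamma)$. But one matching has to serve all these pairs, since it is chosen before the adversary moves.

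**Example 1.** Take two parallel edges $e,f$ with $(\underline c,\hat c)=(0,3)$ and $(1,0)$, respectively. For budgets 0 and 1, the regrets are 0 and 2 for $e$, and 1 and 1 for $f$. The stored minima are thus 0 and 1. Join two copies in series by an edge of cost zero, and let Γ = 1. The recursion of [16] returns $0+1=1$. The four PMs have regrets 2, 3, 3 and 2.

We now show that no polynomial algorithm can replace this recursion unless **P** = **NP**. We use two standard operations, both of which preserve bipartiteness and induce a bijection between PMs.

* *Subdivision* replaces an edge by a path of odd length. The odd-numbered path edges are used if the edge was used, and the even-numbered ones otherwise.
* *Splitting* replaces a vertex by a path of length two and distributes its edges between the two ends. The new edges have $\underline c=\hat c=0$, so regrets do not change.

Splitting makes any SPG simple and *subcubic*, i.e. of maximum degree at most three. To see this, attach a path of length two to both terminals of each initial edge, and do so again after each composition. Every composition then identifies vertices of degree one, and the result is an SPG.

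Call an instance a *unit instance* if $(\underline c_e,\hat c_e)\in\{(0,0),(1,0),(0,1)\}$ for every edge $e$. The next lemma shows that one budget can make the adversary's choices consistent across the whole graph.

**Lemma 1.** *Let $P_1,\dots,P_K\subseteq[n]$ cover $[n]$, and let $0\le\theta_j\le|P_j|$ be integers. For $X\subseteq[n]$, put*
$$\nu(X)=\max\Big\{0,\ \max_j\big(|X\cap P_j|-\theta_j\big)\Big\},\qquad \Phi(X)=2n-|X|+2\nu(X).$$
*In time polynomial in $n$ and $K$, one can construct a unit instance on a simple subcubic bipartite SPG with $\mathrm{OPT}(\Gamma)=\min_X\Phi(X)$.*

*Proof.* Let
$$r_j=2(|P_j|-\theta_j)\le2n,\qquad Q=4n+1,\qquad C=2QK,\qquad \Gamma=CnK+Q.$$

*The graph.* Gadget 0 has vertices $s_0,t_0$, joined by $K$ parallel *toll edges* $e_{0,j}$. Gadget $g\in[n]$ has vertices $s_g,t_g$, a 4-cycle $u_gv_gv'_gz_g$ and the edge $z_gt_g$. For each $j\in[K]$ it also has a toll edge $e_{g,j}$, which joins $s_g$ to $u_g$ if $g\in P_j$, and to $t_g$ otherwise. Add *ring edges* $t_gs_{g+1}$, with indices modulo $n+1$.

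The vertices $s_g,v_g,z_g$ form one side of a bipartition. Each gadget is an SPG with terminals $s_g,t_g$, because each $g\ge1$ lies in some $P_j$. The whole graph is a series composition of gadgets and ring edges, in parallel with $t_ns_0$.

*The costs.* Each edge gets three labels $\alpha,\beta,\kappa$. They are zero except for the following, where $g\in[n]$:
$$\alpha(u_gv_g)=1,\qquad \alpha(v_gv'_g)=2,$$
$$\beta(e_{g,j})=Cj,\qquad \kappa(e_{g,j})=Qj^2,$$
$$\beta(e_{0,j})=Cn(K-j),\qquad \kappa(e_{0,j})=CnK-Qnj^2-r_j.$$
All labels are non-negative and polynomially bounded.

Subdivide each edge into a path of length $2(\alpha+\beta+\kappa)+3$. Among its odd-numbered edges, give $\alpha$ edges deviation 1 and $\kappa$ other edges lower cost 1. Give $\beta$ even-numbered edges deviation 1. All other data are zero. Finally, split vertices as above. In terms of the graph before these operations, the expression maximised in (1) is
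$$\kappa(M)-\kappa(M')+\min\{\Gamma,\ \alpha(M\setminus M')+\beta(M'\setminus M)\}.\tag{3}$$

*The matchings.* Every gadget has an even number of vertices and meets two ring edges. So a PM contains all ring edges or none.

In the first case, it has no toll edge and picks a PM of each 4-cycle. We call it $M_X$, where $X$ is the set of $g$ for which it contains $u_gv_g$.

In the second case, it has one toll edge $e_{g,j_g}$ in each gadget. If this edge ends in $u_g$, then $z_gt_g$ and $v_gv'_g$ are forced. Otherwise, for $g\ge1$, both PMs of the 4-cycle are possible. A PM of this second kind has regret at least $\kappa(e_{1,j_1})\ge Q$, by comparison with any $M_X$.

*The regret of $M_X$.* Against adversaries of the first kind, the maximum of (3) is $2n-|X|$. Consider an adversary $M'$ of the second kind, and put
$$y=\alpha(M_X\setminus M')\le2n,\qquad \Delta_1=\sum_{g\in[n]}(j_g-j_0),\qquad \Delta_2=\sum_{g\in[n]}(j_g-j_0)^2.$$
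Then $\beta(M')=CnK+C\Delta_1$ and $\kappa(M')=CnK-r_{j_0}+Q(\Delta_2+2j_0\Delta_1)$. Thus (3) equals
$$r_{j_0}+\min\{Q,\ y+C\Delta_1\}-Q(\Delta_2+2j_0\Delta_1).$$
If $\Delta_1\ge1$, this is at most $r_{j_0}+Q-3Q<0$. If $\Delta_1\le0$ and $\Delta_2\ge1$, it is at most $r_{j_0}+y+(C-2Qj_0)\Delta_1-Q<0$.

So only the case in which all $j_g$ equal one index $j$ matters, and the value is then $r_j+y$. A gadget $g\in P_j$ contributes 1 to $y$ if $g\in X$, and 0 otherwise. The best contribution of a gadget $g\notin P_j$ is 1 if $g\in X$, and 2 otherwise. Hence the best value for this $j$ is
$$r_j+|X\cap P_j|+2(n-|P_j|)-|X\setminus P_j|=2n-|X|+2(|X\cap P_j|-\theta_j).$$
It follows that $R_\Gamma(M_X)=\Phi(X)\le4n<Q$, which proves the lemma. □

**Theorem 1.** *With Γ as part of the input, $MWPM_B^{MiMaR}$ is **NP**-hard for unit instances on simple subcubic bipartite SPGs. For these instances and any computable $f$, there is no $(1+\varepsilon)$-approximation scheme with running time $f(\varepsilon)m^{O(1)}$ unless **FPT** = **W**[1], and none with running time $f(\varepsilon)m^{o(1/\varepsilon)}$ unless the Exponential Time Hypothesis (ETH) fails.*

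*Proof.* Deciding whether an $N$-vertex graph has a $k$-clique is **NP**-hard and **W**[1]-hard [8]. Under ETH, it cannot be done in time $f(k)N^{o(k)}$ [6]. Assume that $2\le k\le N$ and that the graph has an edge. We encode vertices by short codewords, as Cygan et al. [7] do for Closest String.

Let $\ell=\lceil8\ln N\rceil$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most $2^\ell e^{-\ell/8}\le2^\ell/N$ words of $\{0,1\}^\ell$. So we can greedily find $N$ words at pairwise distances above $\ell/4$. Append to each word its complement. This gives, for each vertex $a$, a set $W_a\subseteq[2\ell]$ of size $\ell$, and any two of these sets share fewer than $3\ell/4$ elements.

Split $[n]$, where $n=2k\ell$, into blocks $I_1,\dots,I_k$ of size $2\ell$. Let $W_a^i$ be the copy of $W_a$ in $I_i$. Apply Lemma 1 to the following pairs $(P,\theta)$, of which there are $N^{O(1)}$:

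1. the pair $([n],k\ell)$;
2. the pairs $([n]\setminus I_i,(k-1)\ell)$ for $i\in[k]$;
3. for all $i<i'$ and $P\subseteq I_i\cup I_{i'}$, the pair with $\theta=\max|P\cap(W_a^i\cup W_{a'}^{i'})|$, where the maximum is over ordered pairs of adjacent vertices $a,a'$.

A clique $a_1,\dots,a_k$ gives the set $X=\bigcup_iW^i_{a_i}$, with $\nu(X)=0$ and $\Phi(X)=3k\ell$.

Conversely, suppose $\Phi(X)\le3k\ell+\ell/8$. Write $\nu=\nu(X)$ and $X_i=X\cap I_i$. Then $|X|\ge k\ell+2\nu-\ell/8$. The first pair gives $|X|\le k\ell+\nu$, so $\nu\le\ell/8$. The pairs of the second type give $|X_i|\ge\ell+\nu-\ell/8$.

For each $i$, at most one vertex $a$ satisfies $|X_i\setminus W^i_a|\le\nu$. Indeed, two such codewords would share at least $|X_i|-2\nu\ge3\ell/4$ elements. The pair of the third type with $P=X_i\cup X_{i'}$ shows that such vertices exist for $i$ and $i'$ and are adjacent. They therefore form a $k$-clique.

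Thus, evaluating a $(1+\frac1{24k})$-approximate solution decides the clique instance. All three claims follow. □

**Theorem 2.** *$MWPM_B^{MiMaR}$ is **W**[1]-hard with parameter Γ on simple subcubic bipartite SPGs.*

*Proof.* In $k$-SUM, we are given non-empty sets $A_1,\dots,A_k$ of non-negative integers and a target $t$. We ask for $a_i\in A_i$ with sum $t$. This is **W**[1]-hard in $k$ [1, 8]. Let $C$ be the largest input number, $D=5kC+1$ and $\Gamma=k$.

For $i\in[k]$ and $a\in A_i$, join vertices $s_i,t_i$ by two edges with $(\underline c,\hat c)=(C-a,2a)$. Join $s_0,t_0$ by an edge $e$, and also by a path of length $2k+1$. The first edge of this path has lower cost $kD-2t$, and its $k$ even-numbered edges have deviation $D$. Add the edges $t_{i-1}s_i$, which lie in no PM by parity. All other data are zero. The graph is a bipartite SPG, and splitting makes it simple and subcubic.

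A PM without $e$ has regret at least $kD-2t>3kC$. Consider a PM with $e$ that selects numbers with sum $\sigma$, and let $C_0=\sum_i\max A_i$. For each $i\in[k]$, the adversary does best with an unused edge for $\max A_i$. This gains $C_0-\sigma$ in lower costs. Keeping $e$ gains a further $2\sigma$. Switching to the path instead spends the whole budget there and gains $2t$. The regret is therefore
$$C_0-\sigma+2\max\{\sigma,t\}=C_0+t+|\sigma-t|\le3kC.$$
So $\mathrm{OPT}(\Gamma)=C_0+t$ if and only if the $k$-SUM instance has a solution. □

### 2.3 Graphs of Bounded Treewidth

Example 1 suggests storing whole profiles. The vectors $F_N$ can be exponentially many even for constant Γ, because they include the sum $\underline c(N)$. Once this sum is removed, few vectors remain.

**Lemma 2.** *At each node, there are at most $(m+1)^{2^b\Gamma(\Gamma+1)/2}$ different profiles.*

*Proof.* For $D\subseteq E_i$ and a state $S'$, let
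$$g(D,S')=\hat c(D)-\min\{\underline c(N')\mid N'\in\mathcal M_i(S'),\ N'\cap D=\emptyset\},$$
where $\min\emptyset=\infty$. Exchanging the maximisations over $N'$ and $D$ in Definition 2 gives
$$h_N(S',\gamma)=\max\{g(D,S')\mid D\subseteq N,\ |D|\le\gamma\}.\tag{4}$$
The function $g$ does not depend on $N$. So this entry takes at most $(m+1)^\gamma$ values. Multiply over the at most $2^b$ states and all $\gamma\in[\Gamma]_0$. □

**Theorem 3.** *On graphs of treewidth $w$, $MWPM_B^{MiMaR}$ can be solved with $m^{2^{O(w)}\Gamma^2}$ arithmetic operations, and hence in polynomial time for constant $w$ and Γ. For Γ = 1, it is polynomial on all graphs.*

*Proof.* We compute a list of matchings for every node $i$ and state $S$, bottom-up. At a leaf, the list is $\mathcal M_i(S)$. At an inner node, the *candidates* are all unions of listed matchings of the children, for states with $(S_j,S_k)\to S$. We compute their profiles by (2). For each profile, we keep one candidate of minimum lower cost.

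We claim that for each $N^*\in\mathcal M_i(S)$, the list contains a matching with the same profile and no larger lower cost. This is clear at leaves. At an inner node, replace the two parts of $N^*$ by the matchings given by induction. Their union is a candidate with no larger lower cost, and by (2) it has the profile of $N^*$. This proves the claim.

Since $R_\Gamma(M)=\underline c(M)+h_M(\emptyset,\Gamma)$, the root list contains an optimal PM. Lemma 2 bounds the size of every list, and the running time follows.

For Γ = 1, apply (4) at the root. All values $g(D,\emptyset)$ with $|D|\le1$ are found by solving nominal matching problems. For each such value $\tau\ge g(\emptyset,\emptyset)$, compute a PM of minimum lower cost on the edges $e$ with $g(\{e\},\emptyset)\le\tau$, if there is one. Its regret is at most its lower cost plus $\tau$. For an optimal $M^*$ and $\tau=h_{M^*}(\emptyset,1)$, this bound is at most $R_1(M^*)$. So the PM with the smallest bound is optimal. □

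### 2.4 Planar Graphs

**Theorem 4.** *For every constant Γ ≥ 2, $MWPM_B^{MiMaR}$ is strongly **NP**-hard on simple subcubic planar graphs.*

*Proof.* We reduce from 3-SAT with a planar variable–clause incidence graph, which is **NP**-hard [15]. By repeating literals, we may assume that each clause has exactly three occurrences. A *ring with $r$ ports* is a cycle $a_1u_1z_1a_2u_2z_2\dots a_ru_rz_r$. Its $t$-th *port* is the edge $u_tz_t$.

*Variables.* A variable with $d\ge1$ occurrences gets a ring with $2d$ ports. Inside the ring, we draw *heavy* edges $a_{2t-1}a_{2t}$ for $t\in[d]$. The gadget has two PMs without heavy edges. One contains exactly the even ports and means *true*. The other contains exactly the odd ports and means *false*.

*Clauses.* A clause gets a ring with three ports. Inside it, we add vertices $p_1,p_2,p_3$ and the edges $p_1u_1$, $p_1u_2$, $p_1p_2$, $p_2p_3$, $p_3u_3$. This creates three inner faces, in which we draw the heavy edges $p_1a_2$, $p_2a_3$ and $p_3a_1$.

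Every PM of this gadget contains a port, since the six ends of ports have only five other neighbours. Each port is the only port in one of the following PMs, which have no heavy edges:
$$\{u_1z_1,\ a_2u_2,\ z_2a_3,\ z_3a_1,\ p_3u_3,\ p_1p_2\},$$
$$\{u_2z_2,\ a_3u_3,\ z_3a_1,\ z_1a_2,\ p_1u_1,\ p_2p_3\},$$
$$\{u_3z_3,\ a_1u_1,\ z_1a_2,\ z_2a_3,\ p_1u_2,\ p_2p_3\}.$$

*Links.* Order the occurrences around each variable and clause as in a planar embedding. The $t$-th occurrence of a variable uses port $2t-1$ if it is positive, and port $2t$ otherwise. It also uses its own port of its clause. Join these two ports by two disjoint, non-crossing edges, called *links*. The graph is simple and planar.

*Costs.* Let $U$ be the set of vertices on no port. We set
$$(\underline c_e,\hat c_e)=\begin{cases}(0,\ 2)&\text{for ports},\\ (0,\ 4|U|+1)&\text{for heavy edges},\\ (1,\ 0)&\text{for links},\\ (2|e\cap U|,\ 0)&\text{otherwise}.\end{cases}$$
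Every edge of the last type has an end in $U$. The ports and heavy edges form a PM $M_0$ of lower cost 0. A PM without heavy edges has lower cost $2|U|$ plus its number of links. We show that the formula is satisfiable if and only if $\mathrm{OPT}(\Gamma)\le2|U|$.

Given a satisfying assignment, match the variable gadgets accordingly. In each clause, use only the port of one true literal. The resulting PM $M$ has lower cost $2|U|$ and contains no two linked ports. Let $M'$ be any PM. Then $\hat c(M\setminus M')$ is the number of vertices on ports in $M\setminus M'$. Each such vertex is covered in $M'$ by an edge of lower cost at least 1, and no edge of $M'$ covers two of them. Thus $\hat c(M\setminus M')\le\underline c(M')$, and $R_\Gamma(M)\le2|U|$.

Conversely, let $R_\Gamma(M)\le2|U|$. Some PM has neither heavy edges nor links, and comparison with it shows that $M$ has no heavy edge. Comparison with $M_0$ then shows that $M$ has no link. Suppose that $M$ contains two linked ports. Replace these ports in $M_0$ by their two links. As Γ ≥ 2, this adversary gives regret at least $2|U|-2+4$, a contradiction.

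So $M$ defines an assignment, and each clause has a port in $M$ whose linked port is not in $M$. The corresponding literal is true.

Finally, splitting vertices along the embedding makes the graph subcubic. All numbers are polynomially bounded. □

**Corollary 1.** *Let Γ ≥ 2 be constant, and let $\mathcal G$ be a graph class closed under minors, or just under topological minors. If $\mathcal G$ has bounded treewidth, then $MWPM_B^{MiMaR}$ is polynomial on $\mathcal G$. Otherwise, it is strongly **NP**-hard on $\mathcal G$.*

*Proof.* The first case is Theorem 3. In the second case, every planar graph is a minor of a member of $\mathcal G$ [17]. Subcubic minors are topological minors, so $\mathcal G$ contains all subcubic planar graphs. Apply Theorem 4. □

### 2.5 Approximation on Bounded Treewidth

We now shorten the lists by rounding, a standard technique that is used in [3] for a constant number of scenarios. Profile entries may be negative or much larger than the optimum, so we first need a suitable scale. For $N\in\mathcal M_i(S)$, define the *local regret* $\rho(N)=F_N(S,\Gamma)$. It is a non-negative integer.

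**Lemma 3.** *Let $N,\tilde N\in\mathcal M_i(S)$.*

*(a) The profiles of $N$ and $\tilde N$ differ by at most $\rho(N)+\rho(\tilde N)$ in every entry.*

*(b) If $N=M\cap E_i$ for a PM $M$, then $F_N(S,\gamma)\le R_\gamma(M)$ for all $\gamma\ge0$.*

*Proof.* We have $N\setminus N'\subseteq(N\setminus\tilde N)\cup(\tilde N\setminus N')$. For $\gamma\le\Gamma$, this gives
$$h_N(S',\gamma)\le h_{\tilde N}(S',\gamma)+\operatorname{top}_\Gamma(N\setminus\tilde N).\tag{5}$$
Use each of $N,\tilde N$ as the adversary of the other and add the results. The lower costs cancel, so
$$\rho(N)+\rho(\tilde N)\ge\operatorname{top}_\Gamma(N\setminus\tilde N)+\operatorname{top}_\Gamma(\tilde N\setminus N).$$
This proves (a). For (b), note that $(M\setminus N)\cup N'$ is a PM for every $N'\in\mathcal M_i(S)$. □

**Theorem 5.** *Let $G$ have treewidth $w$, and let $\varepsilon,\eta\in(0,1]$. One can compute*

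*(a) a PM $M$ with $R_\Gamma(M)\le(1+\varepsilon)\,\mathrm{OPT}(\Gamma)$ in time $(2\Gamma/\varepsilon)^{2^{O(w)}\Gamma}L^{O(1)}$;*

*(b) a PM $M$ with $R_\Gamma(M)\le(1+\varepsilon)\,\mathrm{OPT}((1+\eta)\Gamma)$ in time $(m/\varepsilon)^{2^{O(w)}(\log m)^2/\eta}L^{O(1)}$.*

*Proof.* We treat (a) as the case $\eta=0$. Let
$$q=1+\frac{\eta}{2H},\qquad \delta=\frac{\varepsilon}{4H\Gamma}.$$
Then $q^H\le1+\eta\le2$. Build a set $\Lambda\subseteq[\Gamma]$ by starting with Γ and following each element $\lambda$ by the largest positive integer strictly below $\lambda/q$, while one exists. Every $\gamma\in[\Gamma]$ then has some $\lambda\in\Lambda$ with $\gamma\le\lambda\le q\gamma$. For $\eta>0$, we have $|\Lambda|=O((\log m)^2/\eta)$.

*Algorithm.* We proceed as in Theorem 3, but group the candidates of a state more coarsely. Those with $\rho(N)=0$ form one group. The others are grouped by $s=\lfloor\log_2\rho(N)\rfloor$ together with the integers
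$$\big\lfloor h_N(S',\lambda)/(\delta2^s)\big\rfloor\qquad\text{for all states }S'\text{ and all }\lambda\in\Lambda.$$
From each group, we keep a candidate of minimum lower cost, with its exact profile. At the root, we return a listed PM of minimum regret.

*Running time.* There are $O(L)$ values of $s$. For each of them, Lemma 3(a) leaves at most $4/\delta+2\le18H\Gamma/\varepsilon$ values for each integer above. So each list has size $O(L)\cdot(18H\Gamma/\varepsilon)^{2^b|\Lambda|}$. This gives the bound in (b). For (a), use $|\Lambda|\le\Gamma$, $H=O(\log m)$, and $(\ln m)^a\le a!\,m$ with $a=2^b\Gamma$.

*Guarantee.* Suppose $\tilde N$ is kept from the group of $N$. Then, for $\lambda\in\Lambda$,
$$F_{\tilde N}(S',0)\le F_N(S',0),\qquad F_{\tilde N}(S',\lambda)\le F_N(S',\lambda)+\delta\rho(N).\tag{6}$$
The first inequality holds because $h_N(S',0)$ does not depend on $N$. The second follows from the grouping, or from Lemma 3(a) if $\rho(N)=0$.

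Let $M^*$ attain $R^*=\mathrm{OPT}((1+\eta)\Gamma)$. Consider a node $i$ of height $t$, and let $N^*=M^*\cap E_i\in\mathcal M_i(S)$. We claim that the list for $S$ contains a matching $N$ with
$$F_N(S',\gamma)\le F_{N^*}(S',q^t\gamma)+2t\delta q^t\gamma R^*\qquad\text{for all }S'\text{ and }\gamma\in[\Gamma]_0.\tag{7}$$
This is clear at leaves, where $t=0$. The right-hand side is non-decreasing in $t$. At an inner node, let $N$ be the union of the matchings given by induction. By (2), this candidate satisfies (7) with $t-1$ in place of $t$. Lemma 3(b) then gives
$$\rho(N)\le R^*+4H\delta\Gamma R^*\le2R^*.$$
Let $\tilde N$ be kept from its group. For $\gamma=0$, the claim follows from (6). For $\gamma\ge1$, choose $\lambda\in\Lambda$ with $\gamma\le\lambda\le q\gamma$. Then
$$\begin{aligned}F_{\tilde N}(S',\gamma)&\le F_{\tilde N}(S',\lambda)\le F_N(S',\lambda)+2\delta R^*\\ &\le F_{N^*}(S',q^t\gamma)+2(t-1)\delta q^t\gamma R^*+2\delta R^*.\end{aligned}$$
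This proves (7). At the root, (7) with $\gamma=\Gamma$ bounds the regret by $R^*+4H\delta\Gamma R^*=(1+\varepsilon)R^*$. □

Part (b) compares the output with the optimum for a slightly larger budget. For most budgets, this relaxation can be removed, however large the costs are.

**Theorem 6.** *There is an algorithm that runs in time $(m/\varepsilon)^{2^{O(w)}(\log m)^2/\varepsilon^4}L^{O(1)}$ on graphs of treewidth $w$ and has the following guarantee. For all $G,\underline c,\hat c$ and $\varepsilon\in(0,1]$, there is a set $Z$ of budgets with $|Z\cap[x]|\le\varepsilon x$ for all $x\in\mathbb N$, such that the output is $(1+\varepsilon)$-approximate whenever $\Gamma\notin Z$.*

*Proof.* By rescaling $\varepsilon$, it suffices to obtain the ratio $(1+\varepsilon)^5$ for $\varepsilon\le1/2$. Let $\eta=\varepsilon^4/4$. Apply Theorem 5(b) to every budget in $[\Gamma]$, and return the output with the smallest $R_\Gamma$. Let $Z$ consist of the budgets Γ that violate both of the conditions
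$$\text{(i)}\ \ \mathrm{OPT}((1+\eta)\Gamma)\le(1+\varepsilon)\,\mathrm{OPT}(\Gamma),\qquad \text{(ii)}\ \ \mathrm{OPT}\Big(\frac{\Gamma}{1+\varepsilon}\Big)\le\varepsilon\,\mathrm{OPT}(\Gamma).$$
If (i) fails, then $\eta\Gamma\ge1$, because OPT changes only at integers.

*Budgets outside $Z$.* Under (i), the run for Γ has ratio $(1+\varepsilon)^2$. So suppose that (i) fails and (ii) holds. Let $\Gamma_1=\lfloor\Gamma/(1+\varepsilon)^2\rfloor$ and $\mu=\Gamma/\Gamma_1$. Since $\Gamma\ge1/\eta$, we have $1\le\mu\le(1+\varepsilon)^3$. Let $M^*$ attain $T=\mathrm{OPT}(\Gamma)$. By (ii), the run for $\Gamma_1$ returns a PM $M_1$ with $R_{\Gamma_1}(M_1)\le(1+\varepsilon)\varepsilon T$.

Put $d=\underline c(M^*)-\underline c(M_1)$. By (1), we have $d\le T$ and $\operatorname{top}_{\Gamma_1}(M_1\setminus M^*)\le R_{\Gamma_1}(M_1)+d$. Moreover, $\operatorname{top}_\Gamma\le\mu\operatorname{top}_{\Gamma_1}$. Applying (5) at the root gives
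$$\begin{aligned}R_\Gamma(M_1)&\le T-d+\mu\big(R_{\Gamma_1}(M_1)+d\big)\\ &\le\mu\big(T+R_{\Gamma_1}(M_1)\big)\le(1+\varepsilon)^5\,T.\end{aligned}$$

*The size of $Z$.* For $z\in Z$, consider the window $[z/(1+\varepsilon),z]$. As (ii) fails at $z$, OPT is positive on this window and varies by a factor below $1/\varepsilon$. Let $\gamma_1$ be the smallest element of $Z$ in the window. Let $\gamma_{a+1}$ be the smallest one above $(1+\eta)\gamma_a$, and suppose the sequence ends with $\gamma_r$.

As (i) fails at each $\gamma_a$, we have $(1+\varepsilon)^{r-1}<1/\varepsilon$. Bernoulli's inequality gives $r\le\varepsilon^{-2}$. The intervals $[\gamma_a,(1+\eta)\gamma_a]$ cover $Z$ within the window, and each contains at most $\eta\gamma_a+1\le2\eta z$ integers. So the window contains at most $2\eta z/\varepsilon^2$ elements of $Z$.

Cover $Z\cap[x]$ by repeatedly taking the window of the largest uncovered element. The right ends decrease by a factor of at least $1+\varepsilon$. Hence
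$$|Z\cap[x]|\le\frac{2\eta x}{\varepsilon^2}\cdot\frac{1+\varepsilon}{\varepsilon}\le\varepsilon x.\qquad\square$$

## 3 CONCLUSION

Unless **P** = **NP**, series-parallel structure alone does not make $MWPM_B^{MiMaR}$ polynomial, or even pseudopolynomial. For a constant budget Γ ≥ 2, bounded treewidth is exactly the condition for tractability among minor-closed classes. Table 1 collects the results.

**Table 1: Results for $MWPM_B^{MiMaR}$.**

| graph class | Γ = 1 | constant Γ ≥ 2 | parameter Γ | Γ in the input |
|---|---|---|---|---|
| SPGs; treewidth at most $w$, for fixed $w\ge2$ | polynomial | polynomial | **W**[1]-hard; fixed-parameter approximation scheme | strongly **NP**-hard; quasi-polynomial scheme for most budgets |
| planar; general | polynomial | strongly **NP**-hard | strongly **NP**-hard | strongly **NP**-hard |

The two-stage statement [16, Thm. 7] also fails unless **P** = **NP**. Two-stage representative selection with a discrete budget is **NP**-hard [10, Thm. 19]. It is the two-stage matching problem on bundles of parallel edges joined in series by single edges.

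We have not obtained a polynomial-time approximation scheme that works for every budget. Whether one exists remains open, even on SPGs. By Theorem 1, it cannot be an efficient scheme unless **FPT** = **W**[1].
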